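# Goal-Preserving Synthesis of Run-To-Completion Controllers for Deterministic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In run-to-completion (RTC) control, the controller and the environment both act in sequences, and neither may keep the turn forever. The known reduction to standard control writes this rule into the goal. For GR(1) goals, it yields a Streett condition of index 2 and a cubic bound. We show that the rule can be compiled into the model instead. We consider deterministic models with states $S$ and transitions $\Delta$, where the transitions determine the fluents of the goal. For GR(1), parity, Rabin and Streett goals, RTC control reduces in linear time to standard control with the same acceptance formula and at most $8|S|+1$ states. A converse reduction makes the two problems linear-time equivalent. In particular, RTC control with $n\ge1$ assumptions and $m\ge1$ guarantees is solved in time $O(nm|S||\Delta|)$. These results also hold for strongly fair controllers. With a larger model, the reduction applies to every Boolean combination of recurrence conditions.

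## I. Introduction

Controller synthesis takes a model of an environment and a goal, and produces a controller that enforces the goal [2], [3]. In the standard problem for discrete event systems, the environment decides every race between controllable and uncontrollable actions. Abd Alrahman, Braberman, D'Ippolito, Piterman and Uchitel [1] proposed *run-to-completion* (RTC) control as an alternative. There, each side may finish a sequence of actions, subject to a non-Zeno condition that prevents it from holding the turn forever.

The main theorem of [1] reduces RTC control to standard control by adding the non-Zeno conditions to the goal. The new goal can belong to a harder class than the original. A GR(1) goal [4] with $n$ assumptions and $m$ guarantees becomes a Streett condition of index 2, and the resulting bound is $O(nm|S|^3)$.

General game algorithms also pay for the additional pair. For fixed $n$ and $m$, the reduction gives a parity game with four priorities. The best published bounds we know for such games are $O(|S|^3)$ [5] and $O(|S||\Delta|)$ times a polylogarithmic factor [6], [7]. Standard GR(1) control needs three priorities, and takes time $O(|S|^{5/2})$ [5] or $O(|S||\Delta|)$ [8].

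In this paper, we close this gap independently of the game algorithm used. Our results concern deterministic models whose transitions determine the fluents of the goal.

- For GR(1), parity, Rabin and Streett goals, RTC control and standard control reduce to each other in linear time, with *the same acceptance formula*. No assumption, guarantee, pair or priority is added.
- For GR(1) goals with $n,m\ge1$, RTC control is solved in time $O(nm|S||\Delta|)$, with a controller of at most $6m|S|$ states. For fixed $n$ and $m$, it is also decided in time $O(|\Delta|+|S|^{5/2})$.
- For any Boolean combination of $k$ recurrence conditions, the formula is still preserved, and the model grows by a factor $O(\min\{2^k,|S|\})$. A controller never needs to block the environment for more than $2|S|-1$ consecutive steps, which is tight up to an additive constant.

All three statements also hold for strongly fair controllers, an extension suggested in [1] but not treated there.

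The reduction rests on the fact that a side moves alone during its turn. It therefore needs credit for only one step per turn, and it can reroute the other steps through a small acyclic network. Staying in the turn forever then loses under the original formula.

Sect. II recalls RTC control, and Sect. III explains why rewriting the goal is not enough. Sect. IV states the problem, and Sect. V illustrates our solution. Sect. VI gives the reduction and its consequences. Sect. VII concludes and reviews related work. The longer proofs are in the Appendix.

## II. Background

### A. Labelled Transition Systems

A labelled transition system (LTS) $E=(S,A,\Delta,s_0)$ has finitely many states, all reachable from $s_0$, and transitions $\Delta\subseteq S\times A\times S$. We assume $\Delta\ne\emptyset$. The alphabet $A=U\uplus C$ consists of uncontrollable and controllable actions. We write $\Delta_\ell(s)$ for the set of $\ell$-successors of $s$, and extend this notation to sets. State $s$ *enables* $\ell$ if $\Delta_\ell(s)\neq\emptyset$.

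The model $E$ is *deterministic* if always $|\Delta_\ell(s)|\le1$. This is assumed everywhere except in the last part of Corollary VI.4 and in Appendix D.

A controller $M$ is a finite LTS over $A$, and $E\|M$ synchronises the two on all actions. An *execution* is an infinite path from the initial state, and its transitions are its *steps*.

### B. Goals

Goals are written in Fluent Linear Temporal Logic (FLTL) [9]. Fluents are Boolean variables that actions switch on and off, so a goal is a property of action sequences.

**Definition II.1 (Recurrence Goal).** A *recurrence goal* has the form $\Box\rho\wedge\Phi$. The *acceptance formula* $\Phi$ is built with $\wedge$ and $\vee$ from the $k=n+m\geq1$ atoms
$$\Diamond\Box\neg a_1,\dots,\Diamond\Box\neg a_n,\qquad \Box\Diamond g_1,\dots,\Box\Diamond g_m .$$
Here $\rho$, $a_i$ and $g_j$ are Boolean combinations of fluents.

Every Boolean combination of $\Box\Diamond$-conditions has this form, since one condition may serve both as an $a_i$ and as a $g_j$.

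We assume that each transition of $E$ determines the values of $\rho$, $a_i$ and $g_j$, and that the input lists these values. Composing a model with its fluents achieves this, and $S$ then refers to the composed model. The $a_i$ and $g_j$ that hold on a transition are its *colours*. We single out four classes of formulas:

- **GR(1):** $\bigvee_i\Diamond\Box\neg a_i\vee\bigwedge_j\Box\Diamond g_j$, with $m\ge1$.
- **Rabin:** $\bigvee_i(\Diamond\Box\neg a_i\wedge\Box\Diamond g_i)$.
- **Streett:** $\bigwedge_i(\Diamond\Box\neg a_i\vee\Box\Diamond g_i)$.
- **Parity:** a chain such as $\Box\Diamond g_1\vee(\Diamond\Box\neg a_1\wedge(\Box\Diamond g_2\vee\cdots))$. It may start and end with either kind of atom, and $k$ atoms express $k+1$ priorities.

A formula $\Phi$ remains true if more $g$-colours or fewer $a$-colours recur. Its negation is again an acceptance formula, with the roles of the two kinds of colours exchanged. For $X\subseteq\{1,\dots,n\}$, let $\Phi[X]$ be the value of $\Phi$ when the recurring colours are exactly the $a_i$ with $i\in X$.

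### C. Controller Synthesis

**Definition II.2 (Legality [1]).** $M$ is *RTC legal* for $E$ if every reachable state $(s,t)$ of $E\|M$ satisfies the following.

- (L1) If $t$ enables some uncontrollable action, it enables all those that $s$ enables.
- (L2) If $t$ is the target of an uncontrollable transition of $M$, it enables all uncontrollable actions that $s$ enables.
- (L3) Every controllable action that $t$ enables is enabled by $s$.

$M$ is *legal* if (L3) and the conclusion of (L1) hold in every reachable state.

At a step of an execution, $c$ and $u$ say that its action is controllable and uncontrollable, respectively. The proposition $pass_M$ says that the current state of $M$ enables no controllable action. The proposition $pass_E$ says that the current state of $E$ enables no uncontrollable action. The non-Zeno conditions are
$$\psi_e=\Box\Diamond(c\vee pass_M),\qquad \psi_c=\Box\Diamond(u\vee pass_E).$$
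A step is *blocking* if it satisfies neither $u$ nor $pass_E$.

**Definition II.3 (Standard and RTC Control [1]).** Let $E\|M$ be deadlock free. $M$ solves the *standard* problem $\langle E,\varphi\rangle$ if it is legal and all executions satisfy $\varphi$. It solves the *RTC* problem $\langle E,\varphi\rangle$ if it is RTC legal and all executions satisfy $\psi_c\wedge(\psi_e\to\varphi)$.

## III. Motivating Example

Consider an antenna with states $\mathsf{home}$, $\mathsf{left}$ and $\mathsf{right}$. The controllable action $\mathsf{deploy}$ leads from the initial state $\mathsf{home}$ to $\mathsf{left}$. The controllable action $\mathsf{turn}$ switches between $\mathsf{left}$ and $\mathsf{right}$.

The environment can $\mathsf{drop}$ a message in $\mathsf{left}$ and $\mathsf{ack}$ it in $\mathsf{right}$. Both actions return to $\mathsf{home}$. The goal is $\Box\Diamond\mathsf{drop}\to\Box\Diamond\mathsf{repair}$, and $\mathsf{repair}$ is never enabled.

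An RTC controller exists: it deploys, turns once, and waits for $\mathsf{ack}$. Now consider a faulty antenna, in which $\mathsf{right}$ enables $\mathsf{drop}$ instead of $\mathsf{ack}$. No RTC controller exists, because $\psi_c$ forces infinitely many drops.

Two natural attempts to stay within GR(1) fail. The first adds $\psi_e$ to the assumptions and $\psi_c$ to the guarantees. It accepts the faulty antenna, since turning forever falsifies an assumption. The second counts every $\mathsf{turn}$ as a drop. It rejects the working antenna, which has to turn in every round.

Adding a monitor of the actions does not help either. Take a single state with self-loops on $\mathsf{turn}$, $\mathsf{ack}$ and $\mathsf{drop}$, all enabled by the controller. The RTC requirement is then the formula below.

**Proposition III.1.** No finite deterministic automaton with GR(1) acceptance recognises $\Box\Diamond\neg\mathsf{turn}\wedge(\Box\Diamond\mathsf{turn}\to\Diamond\Box\neg\mathsf{drop})$.

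*Proof.* We use Wagner's chain argument [10]. Every finite word has an accepted extension, so such an automaton is complete on its reachable states. Let $L_3$ be the transition set of a reachable bottom strongly connected component (SCC). Let $L_2\subseteq L_3$ be that of a bottom SCC after deleting $\mathsf{drop}$. Let $L_1\subseteq L_2$ be that of a bottom SCC after also deleting $\mathsf{ack}$.

Runs that repeat exactly $L_1$, $L_2$ and $L_3$ must be rejecting, accepting and rejecting, respectively. So $L_1$ meets all assumptions, and therefore $L_2$ meets all guarantees. Then $L_3$ is accepting, a contradiction. ∎

Our reduction therefore uses the graph of the model.

## IV. Problem Statement

Condition $\psi_c$ is a weak form of fairness. A controller satisfies it by repeatedly visiting a state where the environment has nothing to do. We also treat the stronger requirement suggested in the conclusion of [1].

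**Definition IV.1 (Strong RTC Control).** The *strong* RTC problem is obtained from Definition II.3 by replacing $\psi_c$ with
$$\psi_s=\Box\Diamond\neg pass_E\to\Box\Diamond u .$$
We call the original problem the *weak* version.

**Definition IV.2 (Goal-Preserving Reduction).** A *goal-preserving reduction* maps a control problem $\langle E,\Box\rho\wedge\Phi\rangle$ to a control problem $\langle E',\Phi'\rangle$ that is solvable if and only if the first is. The model $E'$ is deterministic, and $\Phi'$ is $\Phi$ with each $a_i$ and $g_j$ replaced by a disjunction of actions of $E'$.

We seek such a reduction from both versions of RTC control to standard control, with $E'$ of linear size.

## V. Example Revisited

Give each of $\mathsf{left}$ and $\mathsf{right}$ an *in* copy and an *out* copy. A silent link leads from the in copy to the out copy, and $\mathsf{deploy}$ enters the in copy of $\mathsf{left}$. Turning from $\mathsf{right}$ to $\mathsf{left}$ is free between in copies. Turning from $\mathsf{left}$ to $\mathsf{right}$ is free between out copies. Every other $\mathsf{turn}$ counts as a drop.

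Free moves lead from either in copy to either out copy, yet they form no cycle. The working antenna follows a link, turns for free, and receives $\mathsf{ack}$. The faulty antenna now loses under the original goal. Turning forever counts as infinitely many drops, and waiting infinitely often produces real ones.

With many assumptions, the same two copies serve all of them. Only the choice of free moves depends on the assumption.

## VI. Analysis

We first express RTC control as a game, and then remove the non-Zeno conditions one player at a time. Player 0 is the controller.

**Definition VI.1 (Turn Game).** A *turn game* is played on a finite directed multigraph with an initial vertex and coloured edges. Each vertex is owned by player 0 or player 1. Each player $p$ has a set $I_p$ of *inner* edges, both of whose ends are owned by $p$.

The owner of the current vertex chooses the next edge, and loses if there is none. Player $p$ *stalls* in an infinite play if all but finitely many of its edges are in $I_p$, and then $p$ loses. Any other infinite play is won by player 0 if and only if it satisfies $\Phi$. The game is *plain* if $I_0=I_1=\emptyset$.

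The winner of an infinite play depends only on the edges that recur. Hence one player has a finite-memory winning strategy [11].

**Definition VI.2 (Game of a Model).** In the game $G(E)$, player 0 owns a vertex $s^{\mathsf{ctl}}$ for each $s\in S$, and a dead end $\bot$. Player 1 owns a vertex $s^{\mathsf{env}}$ for each $s\in S$, and a vertex $s^{\mathsf{must}}$ for each $s$ with $\Delta_U(s)\ne\emptyset$. Play starts at $s_0^{\mathsf{ctl}}$. The edges are:

- a colourless *yield* edge $s^{\mathsf{env}}\to s^{\mathsf{ctl}}$;
- a colourless *pass* edge $s^{\mathsf{ctl}}\to s^{\mathsf{must}}$, if the latter vertex exists;
- for each controllable transition from $s$ to $r$, an edge $s^{\mathsf{ctl}}\to r^{\mathsf{ctl}}$, which is in $I_0$ if $\Delta_U(s)\neq\emptyset$;
- for each uncontrollable transition from $s$ to $r$, an edge $s^{\mathsf{env}}\to r^{\mathsf{env}}$ in $I_1$, and an edge $s^{\mathsf{must}}\to r^{\mathsf{env}}$.

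In the strong version, all edges $s^{\mathsf{ctl}}\to r^{\mathsf{ctl}}$ are in $I_0$. Player 0 also owns a vertex $s^{\mathsf{solo}}$ for each $s$ with $\Delta_U(s)=\emptyset$, and there is a colourless edge $s^{\mathsf{ctl}}\to s^{\mathsf{solo}}$. Each controllable transition between two such states gives an edge $s^{\mathsf{solo}}\to r^{\mathsf{solo}}$, which is not inner.

An edge that comes from a transition has the colours of that transition. If the transition violates $\rho$, the edge is redirected to $\bot$ and is not inner.

This game adapts the yield construction of [1]. Definition II.3 lets the controller hold the first turn, and we follow it. The construction in [1] gives the first turn to the environment, which corresponds to starting at $s_0^{\mathsf{env}}$.

The following operators are stated for player 0. For player 1, exchange the players, exchange the two kinds of colours, and negate $\Phi$.

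**Definition VI.3 (Rewiring).** Let $K$ be the set of ends of edges in $I_0$. A *rewiring* replaces each $v\in K$ by finitely many *copies*, owned by player 0, one of which is its *entry*. Every other vertex is its own only copy and entry. Play starts at the entry of the initial vertex.

An edge from $v$ to $w$ outside $I_0$ becomes an *old* edge from every copy of $v$ to the entry of $w$. It keeps its colours and its membership in $I_1$. The edges of $I_0$ are replaced by *new* edges of two sorts:

- An *image* of $e\in I_0$ leads from a copy of its source to a copy of its target. It has at least the $a$-colours and at most the $g$-colours of $e$.
- A *link* joins two copies of one vertex and has no colours. Links form no cycle.

The inner edges of player 0 in the resulting game are a specified subset of the new edges.

**Definition VI.4 (Credit Operator).** Each $v\in K$ has copies $(v,0)$, its entry, and $(v,1)$. An edge $e\in I_0$ from $v$ to $w$ has three images. The images $(v,0)\to(w,0)$ and $(v,1)\to(w,1)$ are inner and have only the $a$-colours of $e$. The *credit* edge $(v,0)\to(w,1)$ is not inner and has all colours of $e$.

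After this operator, the inner edges of player 0 have no $g$-colours. We next deal with their cycles.

**Definition VI.5 (Network).** Let $F\subseteq I_0$. In each SCC of $(K,F)$, choose a root, a spanning tree directed towards it, and a spanning tree directed away from it. The graph $\mathrm{Net}(F)$ on $K\times\{in,out\}$ has the following edges:

- a link $(v,in)\to(v,out)$ for every $v\in K$;
- an image $(v,in)\to(w,in)$ of each edge of an inward tree;
- an image $(v,out)\to(w,out)$ of each edge of an outward tree;
- an image $(v,out)\to(w,in)$ of each edge of $F$ between different SCCs.

The network is computed in linear time and has two properties.

- *It is acyclic.* Order the SCCs topologically. Within an SCC, list the in copies by decreasing depth, and then the out copies by increasing depth. Every edge goes forward in this order.
- *It preserves reachability.* If $F$ has a path from $v$ to $w$, possibly empty, then $\mathrm{Net}(F)$ has one from $(v,in)$ to $(w,out)$. It crosses each SCC of the original path through the root.

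**Definition VI.6 (Cycle Removal Operator).** Suppose that $I_0$ has no $g$-colours. Each rewiring below leaves player 0 without inner edges. Images keep their colours except in (c). In (b) and (c), the copies are $K\times\{in,out\}$ and the entries are the in copies.

**(a)** *If $\Phi[\emptyset]$ is false:* keep the graph unchanged.

**(b)** *If $\Phi[X]$ is false for all $X\ne\emptyset$:* let $F$ be the set of colourless edges of $I_0$. Take $\mathrm{Net}(F)$, and add an image $(v,out)\to(w,in)$ of every other edge of $I_0$.

**(c)** *If $\Phi=\bigvee_{i=1}^n\Diamond\Box\neg a_i\vee\Psi$, where $\Psi$ is absent or has only $\Box\Diamond$-atoms:* let $F_i$ be the set of edges of $I_0$ without colour $a_i$. Take all links $(v,in)\to(v,out)$ and all four images of every edge of $I_0$. Give an image colour $a_i$ exactly when it is not in $\mathrm{Net}(F_i)$.

**(d)** *For any $\Phi$:* for each $X\subseteq\{1,\dots,n\}$, let $F_X$ be the set of edges of $I_0$ all of whose colours have indices in $X$. Take the disjoint union of the networks $\mathrm{Net}(F_X)$. Give each $v\in K$ a fresh entry, with a link to $(v,in)$ in every network.

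**(e)** *For any $\Phi$:* suppose that simple paths in $I_0$ have at most $L$ vertices. Take copies $(v,h)$ for $0\le h<L$, entries $(v,0)$, and all images $(v,h)\to(w,h+1)$.

Variant (c) respects Definition VI.3, because no image of an edge with colour $a_i$ lies in $\mathrm{Net}(F_i)$.

**Theorem VI.1 (Goal-Preserving Control).** Let $E$ be deterministic, and let $\Box\rho\wedge\Phi$ be a recurrence goal with $k$ atoms. Both weak and strong RTC control have a goal-preserving reduction to standard control, with the following bounds.

1. If $\Phi$ is a GR(1), parity, Rabin or Streett formula, then $E'$ has at most $8|S|+1$ states and $O(|S|+|\Delta|)$ transitions. It is computed in time $O(k(|S|+|\Delta|))$, which is linear in the input.
2. For arbitrary $\Phi$, the size of $E'$ and the time to compute it grow by a factor $O(\min\{2^k,|S|\})$.

The proof, in Appendix B, applies credit and cycle removal to $G(E)$, first for player 0 and then for player 1. The next corollary shows that an asymptotically faster algorithm for RTC control would also speed up standard control. Unless stated otherwise, the remaining results hold for both versions.

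**Corollary VI.1 (Converse).** For deterministic models and recurrence goals, standard control has a linear-time goal-preserving reduction to RTC control.

*Proof.* Lemma A.1 turns the standard problem into a plain game of linear size. Read this game as an LTS, as in the proof of Theorem VI.1. No state of this LTS enables both kinds of actions. Under (L3), every execution therefore satisfies $\psi_e$, $\psi_c$ and $\psi_s$. Deadlock freedom and (L1) make every RTC legal controller legal, and a legal controller is always RTC legal. So standard and RTC solutions coincide on this LTS. ∎

**Theorem VI.2 (GR(1) Control).** Let $E$ be deterministic, and let the goal be GR(1) with $n,m\ge1$. In time $O(nm|S||\Delta|)$, one can decide the RTC problem and, if it is solvable, construct a deterministic controller with at most $6m|S|$ states. For fixed $n$ and $m$, the problem is also decided in time $O(|\Delta|+|S|^{5/2})$.

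The first bound is quadratic in $|S|$ for a fixed alphabet. The proof is in Appendix C.

**Corollary VI.2 (Controller Size).** Every solvable RTC problem with a deterministic model and a Rabin or parity goal has a controller with at most $6|S|$ states.

*Proof.* The winner of a Rabin or parity objective has a positional winning strategy [12]. This extends to edge colours by subdividing edges. Take such a strategy in the final game of Theorem VI.1.

By Lemma A.2, it passes unchanged through the rewirings for player 1. It passes through those for player 0 by remembering the current copy. There are at most four copies of $s^{\mathsf{ctl}}$, one of $s^{\mathsf{env}}$ and one of $s^{\mathsf{solo}}$. Lemma A.1 gives the controller. ∎

**Corollary VI.3 (Length of a Reaction).** Every solvable RTC problem with a deterministic model and a recurrence goal has a controller that takes at most $2|S|-1$ consecutive blocking steps. For every $|S|\geq3$, some solvable problem requires $2|S|-5$.

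*Proof.* Apply credit and then variant (e), with $L=|S|$, for player 0. By Lemmas A.2 and A.3, player 0 still wins. A run of edges that come from the original $I_0$ now has at most $|S|-1$ edges before the credit edge and at most $|S|-1$ after it. Transfer a finite-memory winning strategy back and apply Lemma A.1. Consecutive blocking steps are consecutive edges of $I_0$, which gives the upper bound.

For the lower bound, take states $s_0,x_1,\dots,x_N$ and a sink. Controllable transitions form the path $s_0,x_1,\dots,x_N$, and a distinct controllable action $g$ leads from $x_N$ to $x_1$. An uncontrollable action leads from $x_N$ to $s_0$, from every other $x_i$ to the sink, and from the sink to itself. The goal is $\Box\Diamond g$. It is achieved by taking $g$ once per round and then waiting at $x_N$.

In any solution, consider an execution that takes a controllable action whenever one is enabled. It satisfies $\psi_e$, so it takes $g$ infinitely often and avoids the sink. By $\psi_c$, which $\psi_s$ implies, it returns to $s_0$ infinitely often. A round that contains $g$ has at least $2N-1=2|S|-5$ consecutive blocking steps. ∎

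**Corollary VI.4 (FLTL Control).** Let an FLTL goal be recognised by a deterministic parity automaton with $q$ states. For deterministic $E$, RTC control reduces to a parity game with the priorities of that automaton and at most $8q|S|+1$ vertices. For nondeterministic $E$, the same holds for the weak version, with $3^{|S|}$ in place of $|S|$.

*Proof.* Complete the automaton if necessary; as usual, we count its states and priorities after completion. Composing $E$ with it does not change which actions are enabled, so Theorem VI.1 applies to the product. Appendix D treats nondeterministic models. ∎

## VII. Concluding Remarks and Future Directions

For deterministic models and GR(1), parity, Rabin or Streett goals, run-to-completion changes the cost of deciding a control problem only through a linear-time translation. The same is true when the controller must be strongly fair.

We do not give a faster algorithm for standard games. For GR(1) goals of fixed size, the gain over combining [1] with [5]–[7] is a factor $\sqrt{|S|}$ on dense models and a polylogarithmic factor on sparse ones. By Corollary VI.1, any further gain requires progress on standard GR(1) control.

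Three questions remain. We do not know whether constant growth of the model suffices for all acceptance formulas, for example for conjunctions of GR(1) formulas. We bound the size of the controller only for GR(1), Rabin and parity goals. Finally, we do not treat the strong version for nondeterministic models.

### A. Related works

The closest work is [1]. We take from it the RTC problem, the explicit transfer of control, and the detour through a yield in the controller of Lemma A.1. Our contribution is the removal of the non-Zeno conditions without changing the formula.

Timed games also declare a player who causes Zeno behaviour to be the loser [13], [14]. There, the rule is encoded with additional priorities. Other work solves games under transition fairness for one player [15] or for both [16], and under progress assumptions [17]. Those conditions constrain the use of designated edges or regions. Our reduction exploits the special fact that inner edges stay among the vertices of one player.

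Treating a finite path as one move is familiar from Banach–Mazur games [18] and from the large-step solution of obliging games [19]. The two trees in Definition VI.5 are the usual certificate of strong connectivity. The queue in Lemma A.3 is a form of latest appearance record [20].

The bound in Lemma A.4 is known for games with coloured vertices [8]. We prove it for coloured edges by unrolling the fixpoint of [4] in the manner of [21]. Appendix D combines the knowledge construction [22] with the breakpoint construction [23].

## Appendix

### A. Controllers and Strategies

A *configuration* of a finite-memory strategy is a pair of a vertex and a memory state.

**Lemma A.1 (Game of a Model).** In either version, the RTC problem is solvable if and only if player 0 wins $G(E)$. A finite-memory winning strategy gives a deterministic controller whose states are reachable configurations at $\mathsf{ctl}$, $\mathsf{env}$ and $\mathsf{solo}$ vertices.

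The same equivalence holds for the standard problem, using the weak game with three changes. Play starts at $s_0^{\mathsf{env}}$, controllable edges end in $r^{\mathsf{env}}$ instead of $r^{\mathsf{ctl}}$, and no edge is inner.

*Proof.* ($\Rightarrow$) Let $M$ be a solution. Keep one transition for each state and enabled action. This makes $M$ deterministic, and it remains a solution.

Every finite path of $E\|M$ extends to an execution that satisfies $\psi_e$, by taking a controllable action whenever one is enabled. Hence no reachable transition violates $\rho$. For each state $t$ of $M$ that enables controllable actions, fix one of them, $ch(t)$.

Player 0 tracks the state $t$ of $M$. At $s^{\mathsf{ctl}}$, it plays $ch(t)$ if this is defined, which is possible by (L3). Otherwise, deadlock freedom gives an uncontrollable action enabled by both $s$ and $t$, and player 0 passes. By (L1), $M$ can follow every edge from $s^{\mathsf{must}}$. By (L2), it can follow every uncontrollable edge from $s^{\mathsf{env}}$.

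Each resulting play is infinite and spells an execution $\pi$. In the weak version, player 0 does not stall, because $\pi\models\psi_c$. If player 1 does not stall either, the play visits $\mathsf{ctl}$ vertices infinitely often. Each visit gives a step that satisfies $c\vee pass_M$. Thus $\pi\models\psi_e$, and so $\pi\models\Phi$.

In the strong version, add one rule. Suppose that, from the current state $(s,t)$, one can follow $ch$ forever while $pass_E$ always holds. Then player 0 moves to $s^{\mathsf{solo}}$ and follows $ch$. Such a play satisfies $\psi_e$, hence $\Phi$, and nobody stalls in it.

If player 0 stalled in some other play, then $u$ would hold only finitely often. By $\psi_s$, $pass_E$ would eventually always hold, and the new rule would have applied. So player 0 never stalls, and the rest of the argument is unchanged.

($\Leftarrow$) Let $\sigma$ be a finite-memory winning strategy. It never reaches a dead end. Each transition of $M$ represents a path consistent with $\sigma$ that consists of auxiliary edges followed by one edge that comes from a transition of $E$.

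- At a $\mathsf{ctl}$ or $\mathsf{solo}$ configuration, follow $\sigma$. If it reaches a controllable edge, $M$ has only that transition. If it passes, $M$ has all transitions through $s^{\mathsf{must}}$.
- At an $\mathsf{env}$ configuration, consider what $\sigma$ does after a yield. If it reaches a controllable edge, $M$ has that transition, together with all uncontrollable transitions taken directly from $s^{\mathsf{env}}$. If it passes, $M$ has only the transitions that go through the yield, the pass and $s^{\mathsf{must}}$.

The controller is deterministic, satisfies (L3), and has no deadlock with $E$. Each of its states enables all or none of the uncontrollable actions of $s$. The $\mathsf{env}$ states enable all of them, and they are the only targets of uncontrollable transitions. So (L1) and (L2) hold.

An execution $\pi$ expands to a play consistent with $\sigma$. The play avoids $\bot$, so $\pi\models\Box\rho$. Player 0 does not stall, which gives $\psi_c$ in the weak version. In the strong version, a play with finitely many uncontrollable edges must therefore enter the $\mathsf{solo}$ vertices, which gives $\psi_s$.

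Finally, an edge of $I_1$ is used only at a step where both $c$ and $pass_M$ are false. If $\pi\models\psi_e$, then player 1 does not stall, and so $\pi\models\Phi$.

For the standard problem, use the same two constructions. A legal controller can follow every uncontrollable edge. The controller built from $\sigma$ has only $\mathsf{env}$ states, so it is legal. In both directions, $\Phi$ holds on all plays and executions, with no condition on stalling. ∎

### B. Proof of Theorem VI.1

A *burst* is a maximal nonempty sequence of consecutive edges of $I_0$ in a play. A rewiring $G'$ of $G$ is *faithful* if it satisfies two conditions.

- **(R1)** Player 0 loses every infinite play of $G'$ that eventually uses only new edges.
- **(R2)** There is a rule $\tau$ that replaces each finite burst from $v$ to $w$ by a path of new edges from the entry of $v$ to a copy of $w$. The replacement depends only on the play up to the end of the burst. If nobody stalls in an infinite play $\pi$ and $\pi\models\Phi$, then $\tau(\pi)\models\Phi$.

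In $\tau(\pi)$, each edge outside $I_0$ is replaced by the corresponding old edge from the current copy.

**Lemma A.2 (Transfer).** A faithful rewiring $G'$ has the same winner as $G$. More precisely:

1. A winning strategy of player 0 in $G'$ gives one in $G$ that additionally remembers the current copy.
2. If $\sigma$ is winning for player 1 in $G'$, then $\sigma\circ\tau$ is winning for player 1 in $G$. In particular, a positional strategy is unchanged.

*Proof.* (1) Player 0 simulates its strategy. It follows links silently, and imitates every other edge by the original of that edge. Links form no cycle, so this is well defined. The edges that leave a vertex of player 1 correspond one to one in the two games.

Let $\pi$ be the real play and $\pi'$ the simulated one. If $\pi$ is finite, it ends at a dead end of player 1. Otherwise, (R1) shows that $\pi'$ has infinitely many old edges, so player 0 does not stall in $\pi$.

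If player 1 stalls in $\pi'$, it also stalls in $\pi$. If not, then $\pi'\models\Phi$. In $\pi$, at least the same $g$-colours and at most the same $a$-colours recur, so $\pi\models\Phi$. In both cases player 0 wins.

(2) When player 1 is to move, all earlier bursts are complete. So $\sigma\circ\tau$ is well defined, and it never reaches a dead end of player 1. Let $\pi$ be an infinite play consistent with it. If player 0 stalls, player 1 wins.

Otherwise, $\tau(\pi)$ is consistent with $\sigma$ and has infinitely many old edges, so player 0 does not stall in it. Since player 1 wins $\tau(\pi)$, it does not stall there either, and $\tau(\pi)\not\models\Phi$. Hence nobody stalls in $\pi$, and (R2) gives $\pi\not\models\Phi$.

Since $G'$ is determined, the two parts show that the winners agree. ∎

**Lemma A.3 (Operators).** The credit operator is faithful. So is each variant of cycle removal, under its stated hypothesis.

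*Proof.* **Credit.** A path of new edges contains at most one credit edge. If the path is infinite, player 0 stalls in it. This gives (R1).

For (R2), keep a queue of the $g$-colours. Given a burst, select the first colour in the queue that occurs in the burst, and move it to the back. Follow the same burst in $G'$, using the credit edge at the first occurrence of the selected colour. If the burst has no $g$-colour, stay among the copies $(v,0)$. No $a$-colour changes.

Suppose that $g_j$ recurs in $\pi$. If it recurs outside bursts, it recurs in $\tau(\pi)$. Otherwise, it occurs in infinitely many bursts. Each such burst selects either $g_j$ or a colour ahead of $g_j$, which then moves behind it. The second case occurs at most $m-1$ times before $g_j$ is selected. So $g_j$ recurs in $\tau(\pi)$, and $\Phi$ is preserved.

In all variants of cycle removal, new edges have no $g$-colours. So an infinite path of new edges has value $\Phi[X]$, where $X$ indexes its recurring colours.

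**Variant (a).** By monotonicity, $\Phi[X]$ is false for every $X$. This gives (R1), and $\tau$ is the identity.

**Variant (b).** Since $\mathrm{Net}(F)$ is acyclic, an infinite path of new edges has infinitely many coloured edges. Thus $X\neq\emptyset$, which gives (R1).

For (R2), cut a burst at its coloured edges. Replace each colourless piece, possibly empty, by a path of $\mathrm{Net}(F)$ from an in copy to an out copy. Join the pieces with the images of the coloured edges. The sequence of nonempty colour sets is unchanged.

**Variant (c).** For each $i$, an infinite path of new edges has infinitely many edges outside the acyclic graph $\mathrm{Net}(F_i)$. All links belong to $\mathrm{Net}(F_i)$, so these edges are images with colour $a_i$. Thus all $a$-colours recur and no $g$-colour does. So $\Phi$ is false, which gives (R1).

For (R2), cut the play into *blocks*: the bursts, and the single edges outside $I_0$. Keep a pointer $i\in\{1,\dots,n\}$, and process each block as follows.

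- If the block avoids $a_i$, keep the pointer. If the block is a burst, replace it by a path in $\mathrm{Net}(F_i)$.
- If the block contains $a_i$, advance the pointer cyclically. If the block is a burst, follow it among the in copies.

Suppose that some $a_h$ occurs only finitely often in $\pi$. Then the pointer passes $h$ only finitely often, so it stops at some $i$. From then on, $\tau(\pi)$ avoids $a_i$, and hence it satisfies $\Phi$.

If there is no such $h$, then $\pi\models\Phi$ means $\pi\models\Psi$. The $g$-colours lie only on edges outside $I_0$, which $\tau$ retains. So $\tau(\pi)\models\Psi$.

**Variants (d) and (e).** The new edges form no cycle, so (R1) is vacuous. In (d), replace a burst with colour set $X$ by a link followed by a path in $\mathrm{Net}(F_X)$. In (e), delete cycles from the burst until it is a simple path. In both cases, the replacement has only $a$-colours that the burst had, and no $g$-colour is lost. This gives (R2). ∎

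*Proof of Theorem VI.1.* Start from $G(E)$. Apply credit and then cycle removal for player 0, and do the same for player 1. Rewiring for one player does not change the inner edges of the other, so the result is a plain game with formula $\Phi$. By Lemmas A.1–A.3, player 0 wins it if and only if the RTC problem is solvable.

For part 1, choose the variants as follows.

| $\Phi$ | Player 0 | Player 1 |
|---|---|---|
| GR(1), $n\ge1$ | (c) | (a) |
| GR(1), $n=0$ | (a) | (c) |
| Rabin | (a) | (b) |
| Streett | (b) | (a) |
| Parity, ending in $\Box\Diamond$ | (a) | (b) |
| Parity, ending in $\Diamond\Box$ | (b) | (a) |

To check the hypotheses, set the $\Box\Diamond$-atoms of the player's formula to false. In each entry (a), the result is false. In each entry (b), it is the conjunction of all the $\Diamond\Box$-atoms. In each entry (c), the formula has the required form by definition.

Only $\mathsf{ctl}$ and $\mathsf{env}$ vertices are copied. One of these kinds gets at most four copies, and the other at most two. With the $\mathsf{must}$ and $\mathsf{solo}$ vertices and $\bot$, there are at most $8|S|+1$ vertices. Each edge is copied a bounded number of times. At most $k$ networks are computed, each in linear time. This gives the bounds in part 1.

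For part 2, use the smaller of (d) and (e). Variant (d) makes at most $2^{k+1}+1$ copies. Variant (e) applies with $L=|S|$, because after the credit operator an inner path stays in one of two layers, each with at most $|S|$ vertices. The two players have disjoint sets of vertices, so their contributions to the size add up.

It remains to read the game as an LTS $E'$. Delete the unreachable vertices. Give every edge its own action, which is controllable exactly when player 0 owns its source. Replace each colour in $\Phi$ by the disjunction of the actions that carry it.

Player 1 has no dead ends, because every copy of $s^{\mathsf{env}}$ keeps a yield edge and every $s^{\mathsf{must}}$ has an outgoing edge. A finite-memory winning strategy is therefore a legal, deadlock-free controller that enforces $\Phi'$. Conversely, a standard solution gives a winning strategy: track the controller and choose any action it enables. ∎

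### C. Proof of Theorem VI.2

**Lemma A.4 (GR(1) Games).** A plain GR(1) game with $N$ vertices, $D$ edges and $n,m\ge1$ can be solved in time $O(nmN(N+D))$. If player 0 wins, the algorithm returns a winning strategy that depends only on the current vertex and a counter $j\in\{1,\dots,m\}$. The counter advances cyclically exactly on edges with colour $g_j$.

*Proof.* Given vertex sets $Z,Y,X$ and indices $i,j$, call an edge *admissible* if one of the following holds:

- ($\alpha$) it has colour $g_j$ and ends in $Z$;
- ($\beta$) it ends in $Y$;
- ($\gamma$) it lacks colour $a_i$ and ends in $X$.

Let $P_{ij}(Z,Y,X)$ contain the vertices of player 0 with some admissible outgoing edge, and the vertices of player 1 with only admissible outgoing edges. Put $Y_j^0=\emptyset$, and consider the following system, for $1\le r\le N$:
$$X_{ij}^r=P_{ij}(Z,Y_j^{r-1},X_{ij}^r),\qquad Y_j^r=\bigcup_iX_{ij}^r,\qquad Z=\bigcap_jY_j^N .$$

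This is a monotone Boolean system of size $O(nmN(N+D))$. Its greatest solution is computed in linear time, by starting with all variables true and propagating falsity. Let $W$ be the set of vertices from which player 0 wins. We show that $Z=W$ in this solution.

($Z\subseteq W$) With counter $j$, the *rank* of a vertex is the lexicographically least pair $(r,i)$ such that the vertex lies in $X_{ij}^r$. Player 0 takes an edge that is admissible for that set. The counter advances on edges of kind ($\alpha$), after which the rank is again defined.

Any other edge lowers the rank if it is of kind ($\beta$), and does not raise it if it is of kind ($\gamma$). If the counter advances infinitely often, all $g$-colours recur. Otherwise, the rank eventually has a constant value $(r,i)$, and $a_i$ stops occurring. So the strategy wins.

($W\subseteq Z$) Substitute $W$ for $Z$, and define the sets $X_{ij}^r$ as greatest fixpoints, by induction on $r$. Fix $j$. The sets $Y_j^r$ increase with $r$, so they stabilise by $r=N$. Hence $Y=Y_j^N$ contains the greatest fixpoint of $X\mapsto P_{ij}(W,Y,X)$, for every $i$.

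Suppose that player 0 has a winning strategy from some $v\notin Y$. Plays consistent with it stay in $W$ and never reach a dead end of player 0. Fix $i$, let $X_0$ be the set of all vertices, and put $X_{h+1}=P_{ij}(W,Y,X_h)$. Every vertex outside $Y$ is outside some $X_{h+1}$.

From such a vertex, player 1 can force an edge that is not admissible for $(W,Y,X_h)$. This edge ends outside $Y$. It ends in $W$, so it lacks $g_j$. It also has colour $a_i$ or ends outside $X_h$. By induction on $h$, player 1 forces an edge with colour $a_i$, while avoiding $Y$ and $g_j$.

Repeating this for $i=1,\dots,n$ cyclically produces a play that violates the formula, a contradiction. So $W\subseteq Y_j^N$ for every $j$. The sets just defined therefore form a post-fixpoint of the system. By the Knaster–Tarski theorem, they lie below its greatest solution.

Finally, the winning strategy constructed above stays in $W=Z$. So it advances the counter on exactly the edges with colour $g_j$. ∎

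*Proof of Theorem VI.2.* The plain game of Theorem VI.1 has $O(|S|)$ vertices. It has $O(|\Delta|)$ edges, since all states of $E$ are reachable. Lemma A.4 solves it in time $O(nm|S||\Delta|)$.

The rewirings for player 1 are credit and variant (a). For player 1, their rules $\tau$ change no $g$-colour and no vertex of player 0. So Lemma A.2(2), with the players exchanged, leaves the counter strategy unchanged.

Lemma A.2(1) transfers this strategy through the rewirings for player 0. For each $s$, there are then at most $4m$ configurations at $s^{\mathsf{ctl}}$, and at most $m$ at each of $s^{\mathsf{env}}$ and $s^{\mathsf{solo}}$. Lemma A.1 gives a controller with at most $6m|S|$ states, in time $O(m|\Delta|)$.

For the second bound, add to the plain game one cyclic counter for the assumptions and one for the guarantees. Give an edge priority 2 if the guarantee counter wraps around. Otherwise, give it priority 1 if the assumption counter wraps around, and priority 0 if neither does. The GR(1) formula holds exactly when the highest recurring priority is even.

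Store the last priority in the vertex, merge parallel edges, and replace dead ends by losing self-loops. For fixed $n$ and $m$, this takes time $O(|\Delta|)$ and gives $O(|S|)$ vertices. By [5], a parity game with $N$ vertices and priorities $\{0,1,2\}$ is solved in time $O(N^{5/2})$. ∎

### D. Nondeterministic Models

The reduction of [1] is stated for arbitrary models, but it needs determinism, because a yield can reveal the hidden state. Take a controllable action $z$, uncontrollable actions $x$ and $y$, the goal $\Box\Diamond y$, and the transitions
$$s_0\xrightarrow{x}s_1,s_2,\qquad s_1\xrightarrow{x}s_1,s_2,\qquad s_1\xrightarrow{z}s_3,\qquad s_2\xrightarrow{y}s_3,\qquad s_3\xrightarrow{y}s_3 .$$

After any number of actions $x$, the model may be in $s_2$, so (L3) forbids enabling $z$. The execution labelled $x^\omega$ then satisfies $\psi_e$ and violates the goal. So the RTC problem is unsolvable.

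In the reduced problem of [1], the environment can yield only in $s_1$, and staying there forever without yielding violates its fairness condition. A controller that answers a yield with $z$ solves that problem. We therefore use a different construction.

*Proof of the last part of Corollary VI.4.* Let $Q$ be the set of states that enable no uncontrollable action. Define a deterministic LTS on the pairs $(B,O)$ with $\emptyset\ne O\subseteq B\subseteq S$, starting from $(\{s_0\},\{s_0\})$. There are at most $3^{|S|}$ such pairs. For an action $\ell$, write $B'=\Delta_\ell(B)$.

- An uncontrollable action $\ell$ is available if $B'\neq\emptyset$. It leads to $(B',B')$.
- A controllable action $\ell$ is available if every state of $B$ enables it. Put $O'=\Delta_\ell(O\setminus Q)$. If $O'\ne\emptyset$, the transition is *marked* and leads to $(B',O')$. Otherwise, it leads to $(B',B')$.

Compose this LTS with the parity automaton, and build the weak game of Definition VI.2 with two changes. The inner edges of player 0 are the marked transitions. A $\mathsf{must}$ vertex exists exactly when $B\cap Q=\emptyset$. We need three facts.

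First, $B$ is the set of states that $E$ can reach on the actions seen so far. Let a deterministic RTC solution be in state $t$ after these actions. Then all pairs in $B\times\{t\}$ are reachable. By (L3), $t$ enables only available controllable actions. If it enables none, deadlock freedom and (L1) show that $B\cap Q=\emptyset$ and that $t$ enables all available uncontrollable actions. It also enables all of them whenever (L2) applies.

Second, by König's lemma, every infinite action sequence of the new LTS labels an execution of $E$. For a deterministic controller, the goal and $\psi_e$ depend only on this sequence.

Third, such a sequence labels an execution that violates $\psi_c$ if and only if eventually all its transitions are marked. To see this, suppose that an execution eventually takes only blocking steps. If an unmarked transition occurs after that point, it resets $O$ to $B$. From then on, the state of the execution stays in $O\setminus Q$, so all later transitions are marked.

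Conversely, suppose that eventually all transitions are marked. From then on, every state of the next set $O$ has a predecessor in the current set $O\setminus Q$. König's lemma gives an infinite path of blocking steps. It starts in $B$, so it extends backwards to an execution.

With these facts, direction ($\Rightarrow$) of Lemma A.1 goes through unchanged. In direction ($\Leftarrow$), the state of $E$ always belongs to the set $B$ stored by the controller. The definition of available actions and the condition $B\cap Q=\emptyset$ give legality and deadlock freedom. The third fact gives $\psi_c$, and the argument for $\psi_e\to\varphi$ is unchanged.

So player 0 wins this turn game exactly when the RTC problem is solvable. The rewirings in the proof of Theorem VI.1 turn it into a plain parity game with the same priorities and at most $8q\cdot3^{|S|}+1$ vertices. ∎
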